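# Optimal Oblique Decision Trees in the Plane: Approximation by Subtree Raising and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of computing a smallest oblique decision tree, whose cuts are arbitrary hyperplanes, for a fixed number $d$ of features. The problem is easy for $d=1$ and has been known to be NP-complete for $d=3$ since 1995. We settle the remaining case $d=2$. The problem is NP-complete, even for two classes and no errors, but it admits a quasi-polynomial-time approximation scheme. For $n$ examples, we compute in $n^{O(\varepsilon^{-2}\log^3(s+1))}$ time a tree with at most $(1+\varepsilon)s$ cuts that is as accurate as the best tree with $s$ cuts. The algorithm is built on subtree raising, an operation from decision tree pruning. We also show that the problem is APX-hard for every $d\ge 3$, so the scheme is unlikely to extend beyond the plane.

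## 1 Introduction

A decision tree classifies data by recursively splitting the feature space, and the fewer cuts it has, the easier it is to interpret. *Oblique* trees may cut along arbitrary hyperplanes. They can be much smaller than axis-parallel trees, and heuristics for them have been in use for decades (Breiman et al., 1984; Murthy et al., 1994).

For axis-parallel cuts, a smallest tree can be found in polynomial time for every fixed number $d$ of features (Kobourov et al., 2023). For oblique cuts, the problem is hard to approximate if $d$ is unbounded (Grigni et al., 2000) and NP-complete for $d=3$ (Goodrich et al., 1995; Das & Goodrich, 1997).

Less is known in the plane. Arkin et al. (2012) give algorithms for trees of small height. The closest hardness result is due to de Berg & Khosravi (2012). It concerns a different problem, in which line segments must be separated by cuts along the segments themselves. To our knowledge, it was open whether smallest oblique trees in the plane can be computed in polynomial time. Nor do we know of an earlier constant-factor approximation, even in quasi-polynomial time.

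We address both questions with ideas that Harviainen et al. (2025) developed for *pruning* a given axis-parallel tree. They study *subtree raising*, which deletes a cut together with one of its two subtrees. We use raising to *learn* a tree: it extracts small trees from the unknown optimum, and these serve as the states of a dynamic program.

**Problem statement.** We consider the following problem.

> **Oblique Decision Tree (ODT)**
> *Instance:* A set $E\subseteq\mathbb Q^d$ of $n$ examples with class labels, and $s,t\in\mathbb N$.
> *Question:* Is there an oblique decision tree with at most $s$ cuts that misclassifies at most $t$ examples?

In the optimization version, $t$ is given and $s$ is minimized. Table 1 gives an overview of our results.

| Features | Previously known | This paper |
|---|---|---|
| $d=1$ | polynomial time | |
| $d=2$ | | NP-complete (Thm. 4.2); $(1+\varepsilon)$-approximation in quasi-polynomial time (Thm. 3.1) |
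| fixed $d\ge3$ | NP-complete | APX-hard (Thm. 4.3) |

*Table 1: The complexity of ODT.*

**Results for approximation.** Harviainen et al. (2025, Theorem 4.1) observe that the examples reaching a node after raising are determined by the strongest surviving cuts. There are at most $2d$ such cuts, so they can index a table. An oblique cell, however, can have arbitrarily many sides. We therefore index the table by a small *raised tree*, which describes a possibly non-convex region. We show that every tree can be slightly enlarged so that it decomposes recursively into such regions.

The pattern of sampling, planar separators, and dynamic programming is due to Adamaszek et al. (2019). Bandyapadhyay et al. (2015) applied it to planar partitioning problems, whose partial solutions can simply be placed side by side. For decision trees this fails, because the union of two partial solutions need not be a tree. Repairing it afterwards is expensive: turning $m$ disjoint segments into a binary space partition costs a factor of $\Theta(\log m/\log\log m)$ in the worst case (Tóth, 2003; 2011). Raising lets us combine partial trees at no cost (Lemma 3.2), and our main technical result is a separator theorem that is compatible with it (Lemma 3.4).

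**Results for hardness.** Our reductions adapt a gadget of Harviainen et al. (2025, Theorem 5.1). It is a path with one cut per vertex of a graph, in which the example of an edge is misclassified exactly if the cuts of both endpoints are pruned. Their construction uses one feature per vertex and assumes that the tree is given. We embed it into two or three dimensions and add examples that make the lower bound hold for all trees.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. A *tree* is an ordered binary tree in which each inner node, called a *cut*, carries a non-constant affine function $g$. A point $x$ moves to the left child if $g(x)<0$ and to the right child otherwise. The *size* of a tree is its number of cuts. Unless stated otherwise, each leaf is labeled with a most frequent class among the examples that reach it. The other examples in that leaf are *errors*.

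*Cells.* In the plane, we fix an open square $\Omega$ containing all examples. The *cell* of a node $v$ consists of the points of $\Omega$ that reach $v$ and lie on the line of no proper ancestor of $v$. It is an open convex polygon or empty. A leaf is *solid* if its cell is nonempty. A *corner* of a tree is a pair $(v,p)$, where $v$ is a solid leaf and $p$ is a vertex of its cell. In Sections 2 and 3, "cover" means cover up to a set of area zero. Thus, the leaf cells are disjoint and cover $\Omega$.

Consider a side of a nonempty cell that is not on the boundary of $\Omega$. The topmost proper ancestor whose line contains this side is a *bounding cut* of the cell. Bounding cuts play the role of the strongest cuts of Harviainen et al.

*Raising.* Let $\Lambda$ be a nonempty set of leaves of $T$. The tree $T|\Lambda$ is obtained by deleting each maximal subtree without a leaf of $\Lambda$ and replacing its parent by its sibling. A cut *survives* if and only if both of its subtrees contain a leaf of $\Lambda$. For $\Lambda\subseteq\Lambda'$ we have $(T|\Lambda')|\Lambda=T|\Lambda$.

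**Lemma 2.1.** *Let $T$ be a tree in the plane.*

*(a) If $T$ has $m$ solid leaves, then it has at most $4m$ corners.*

*(b) The cell of a node of $T|\Lambda$ contains the cell of that node in $T$.*

*(c) If all bounding cuts of a cell $\Delta$ of $T$ survive in $T|\Lambda$, then no leaf cell of $T|\Lambda$ meets the boundary of $\Delta$.*

*Proof.* For (a), splitting a convex polygon in two increases the total number of vertices by at most four. For (b), raising only removes ancestors.

For (c), take a side of $\Delta$ with bounding cut $u$. Since $u$ is topmost, the relative interior of the side lies in the cell of $u$ in $T$, and by (b) also in $T|\Lambda$. It also lies on the line of $u$, so it meets no leaf cell of $T|\Lambda$. Leaf cells are open subsets of $\Omega$, so they also avoid the endpoints of the side and the boundary of $\Omega$. ∎

We use the planar separator theorem in the following form.

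**Theorem 2.2** (Lipton & Tarjan, 1979). *The vertices of an $N$-vertex planar graph with nonnegative vertex weights can be partitioned into sets $\mathcal A_1,\mathcal A_2,\mathcal S$ such that no edge joins $\mathcal A_1$ and $\mathcal A_2$, each $\mathcal A_i$ has at most $2/3$ of the total weight, and $|\mathcal S|\le\sqrt{8N}$.*

## 3 An Approximation Scheme for Two Features

In this section, $d=2$ and the number of classes is arbitrary. We omit factors polynomial in the input size.

**Theorem 3.1.** *Given $s\ge1$ and $\varepsilon\in(0,1]$, we can compute in $n^{O(\varepsilon^{-2}\log^3(s+1))}$ time a tree of size at most $(1+\varepsilon)s$ that makes no more errors than the best tree of size at most $s$.*

Checking $s=0$ directly and then trying $s=1,2,\dots,n-1$ yields a $(1+\varepsilon)$-approximation for ODT that respects the error bound $t$.

Intuitively, a subproblem consists of a small tree in which some leaves belong to other subproblems. We may insert cuts anywhere in this tree, provided that they do not divert the examples of those leaves.

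Formally, a *frame* $(S,F)$ is a tree $S$ with a set $F$ of *frozen* leaves. An example is *frozen* if it reaches a leaf of $F$ in $S$, and *free* otherwise. A *completion* of $(S,F)$ is a tree $T$ with a leaf set $\Lambda$ such that $T|\Lambda=S$ and every frozen example reaches the same leaf in $T$ as in $S$. No free example reaches $F$ in $T$, since it would then do so in $S$. The *cost* of a completion is the number of leaves reached by free examples. Its *errors* are the errors among the free examples.

We first show that completions can be computed independently and then merged.

**Lemma 3.2.** *Let $S'$ be a completion of $(S,F)$, and let $A_1,A_2$ partition the leaves of $S'$ outside $F$. For $i\in[2]$, let $T_i$ be a completion of $(S',F\cup A_{3-i})$. Then we can compute a completion of $(S,F)$ whose cost and number of errors are the sums of those of $T_1$ and $T_2$.*

*Proof.* Each $T_i$ arises from $S'$ by inserting a possibly empty path of cuts above each node, where each inserted cut has a new side subtree. We build $T$ from $S'$ by inserting above each node first the path of $T_1$ and then the path of $T_2$.

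An example that is frozen for $T_i$ is diverted by none of the cuts that $T_i$ inserts along its route in $S'$. Hence, the examples of $F$ keep their leaves in $T$. An example that reaches $A_i$ in $S'$ is frozen for $T_{3-i}$, so it reaches the same leaf in $T$ as in $T_i$. This leaf is in $A_i$ or in a side subtree of $T_i$. Thus, no leaf receives free examples of both completions, and costs and errors add up. ∎

It remains to show that some near-optimal tree can be assembled in this way from small frames. We need a geometric lemma. For a closed convex polygon $K$, possibly a point or a segment, let $\nu(K)$ be its number of vertices.

**Lemma 3.3.** *Let $K$ be a nonempty closed convex polygon, let $P$ be a finite point set, and let $K^+=\operatorname{conv}(K\cup P)$. There are open halfplanes $h_1,\dots,h_q$ disjoint from $K$, with $q\le\nu(K)-\nu(K^+)+2|P|$, such that the sets*
$$\Delta_i=(\operatorname{int}K^+\cap h_i)\setminus(\overline{h_1}\cup\dots\cup\overline{h_{i-1}})$$
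*are open triangles that cover $K^+\setminus K$.*

*Proof.* First let $P=\{a\}$. If $a\in K$ or $K^+$ has no interior, we take $q=0$. Otherwise, let $p_0p_1,\dots,p_{q-1}p_q$ be the chain of sides of $K$ that have $a$ strictly on their outer side. If $K$ is a segment, the chain is $K$ itself. Let $h_i$ be the open halfplane that contains $a$ and is bounded by the line $p_{i-1}p_i$.

The line $p_0p_1$ meets the segment $ap_q$ in a point $a'$, and $h_1$ cuts the triangle $ap_0a'$ off $K^+$. The remainder is $\operatorname{conv}(K\cup\{a'\})$, whose chain is $p_1,\dots,p_q$. By induction, all $\Delta_i$ are triangles and they cover $K^+\setminus K$. The points $p_1,\dots,p_{q-1}$ are not vertices of $K^+$, so $\nu(K^+)\le\nu(K)-q+2$.

For general $P$, we add the points one at a time and list the resulting sequences from the last point to the first. The bounds on their lengths telescope. ∎

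A *blueprint* is a triple $(T,\Lambda,F)$, where $F\subseteq\Lambda$ are sets of leaves of $T$, $\Lambda$ is nonempty, and each leaf of $F$ has the same cell in $T$ as in $T|\Lambda$. Its frame is $(T|\Lambda,F)$. Its *free cells* are the cells of the solid leaves of $T$ outside $F$. Blueprints occur only in the analysis, and they may have many leaves that are not solid.

The next lemma splits a blueprint into two smaller ones while adding few leaves to the frame.

**Lemma 3.4.** *There is a constant $c\ge1$ with the following property. Let $(T,\Lambda,F)$ be a blueprint with $\ell\ge2$ free cells, let $|\Lambda|\le r\le\ell$, and let $k\ge c\sqrt{r\log\ell}$. Then there are a tree $S'$ with leaf set $\Lambda'\supseteq\Lambda$, a partition $A_1,A_2$ of $\Lambda'\setminus F$, and blueprints $(T_i,\Lambda',F\cup A_{3-i})$ with $T_i|\Lambda'=S'$ for $i\in[2]$, such that:*

*(a) $S'|\Lambda=T|\Lambda$, each leaf of $F$ has the same cell in $S'$ as in $T$, and $|\Lambda'|\le|\Lambda|+k$;*

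*(b) the free cells of the two new blueprints are pairwise disjoint, and each lies in a free cell of $T$;*

*(c) their numbers $\ell_1,\ell_2$ satisfy $\ell_1+\ell_2\le(1+k/r)\ell$ and $\ell_i\le(2/3+k/r)\ell$.*

*Proof.* **Outline:** We mark a few corners and take the convex hull of the marks below each node. The gaps between these hulls decompose into few triangles, each of which can be turned into a cell at small cost. We do this for the triangles of a planar separator. All required trees are then obtained by raising.

**Step 1: Marks.** By Lemma 2.1(a), the free cells have at most $4(\ell+|F|)\le8\ell$ corners. For a node $v$ and an open halfplane $h$, consider the set of corners $(u,p)$ of free cells such that $u$ is in the subtree of $v$ and $p\in h$. The subtrees define at most $2\ell$ distinct sets of free cells, and halfplanes define $O(\ell^2)$ subsets of the points. Hence, there are $O(\ell^3)$ such sets.

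A uniformly random corner of a free cell hits a set of more than $\ell/r$ corners with probability at least $1/(8r)$. By the union bound, some nonempty set of $O(r\log\ell)$ corners hits all such sets. This is the usual net argument (Haussler & Welzl, 1987). We *mark* these corners.

We also mark all corners of the leaves in $F$. They are corners of $T|\Lambda$, so there are at most $4r$ of them. In total, there are $\mu=O(r\log\ell)$ marks.

Call a node *marked* if its subtree contains a mark. The *core* $K_v$ of a marked node $v$ is the convex hull of the marked points in its subtree, with one exception: if $v$ is a leaf outside $F$, then $K_v$ is a single one of its marked points. The choice of the marks and $\ell/r\ge1$ give the following property.

> $(\ast)$ An open halfplane disjoint from $K_v$ meets at most $\ell/r$ free cells in the subtree of $v$, and no cell of a leaf of $F$ in that subtree.

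**Step 2: Triangles.** For each marked node $v$, we define a polygon $K_v^+\supseteq K_v$ in the closure of its cell.

- If $v$ is the root, then $K_v^+=\overline\Omega$.
- If $v$ is the only marked child of $u$, then $K_v^+=K_u$.
- If both children of $u$ are marked, then $K_v^+$ is the intersection of $K_u$ with the closed halfplane of $u$ on the side of $v$.

In the last case, $K_v^+$ is the convex hull of the marked points below $v$ and the endpoints of the intersection of $K_u$ with the line of $u$. Fewer than $\mu$ nodes have two marked children. Thus, $K_v^+=\operatorname{conv}(K_v\cup P_v)$ for sets $P_v$ of total size $O(\mu)$.

We apply Lemma 3.3 to each pair $K_v,P_v$ and call the resulting sets the *triangles of $v$*. The core of a marked inner node is the union of the polygons $K_v^+$ of its marked children, and these have disjoint interiors. By induction from the root, all triangles and the cells of $F$ are pairwise disjoint and together cover $\Omega$.

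For the same reason, $\nu(K_u)\le\sum_v\nu(K_v^+)$ for each marked inner node $u$, where $v$ ranges over its marked children. Hence, the bounds of Lemma 3.3 telescope, and the number of triangles is at most
$$\sum_{\text{marked leaves }v}\nu(K_v)+2\sum_v|P_v|=O(\mu).$$

**Step 3: Separator.** Call two triangles adjacent if their boundaries share a segment of positive length. This defines a planar graph. Assign each free cell to one triangle that it meets, and weight each triangle by its number of assigned cells. Let $\mathcal A_1,\mathcal A_2,\mathcal S$ be the partition from Theorem 2.2. Then $z:=|\mathcal S|=O(\sqrt{r\log\ell})$, and we choose $c$ such that $6z\le k$.

Let $R_1$ be the union of the closed triangles of $\mathcal A_1\cup\mathcal S$, and let $R_2$ be that of $\mathcal A_2$.

**Step 4: Inserting the separator.** We construct a tree $T'$ from $T$. For each triangle $\Delta\in\mathcal S$, say of node $v$ and with halfplane $h$, we insert a cut along the boundary of $h$ directly above $v$. Cuts inserted above the same node appear from top to bottom in the order of Lemma 3.3.

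The side opposite to $h$ continues towards $v$. The side $h$ leads to a path of three cuts along the sides of $\Delta$, which always continues on the side containing $\Delta$. To each of the four exits of this path, we attach a copy of the original subtree of $v$ in $T$.

Clearly, $T'|\Lambda=T|\Lambda$. Each leaf cell of $T'$ lies in the cell of the corresponding leaf of $T$. By $(\ast)$:

- the leaves of $F$ keep their cells, and none of their copies is solid;
- at most $z\ell/r$ original leaves change their cell;
- at most $4z\ell/r$ copied leaves are solid.

We claim that each $\Delta\in\mathcal S$ is the cell of a node of $T'$. If $\Delta$ is a triangle of $v$, then it lies in the cell of $v$ in $T$ and in the core of each proper ancestor of $v$. Thus, no cut inserted above such an ancestor diverts a point of $\Delta$. By Lemma 3.3, neither does an earlier cut inserted above $v$. So all of $\Delta$ enters its own path of three cuts, and the last exit on the side of $\Delta$ has cell exactly $\Delta$.

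**Step 5: Raising.** The triangles of $\mathcal S$ have at most $3z$ bounding cuts in $T'$. For each of these cuts, pick one leaf from each of its two subtrees. Let $\Lambda'$ consist of $\Lambda$ and the picked leaves, and let $S'=T'|\Lambda'$. Then $|\Lambda'|\le|\Lambda|+k$.

We claim the following for every leaf set $\Lambda''\supseteq\Lambda'$ of $T'$.

> $(\ast\ast)$ In $T'|\Lambda''$, each leaf of $F$ has the same cell as in $T$, and every other leaf cell lies in $R_1$ or in $R_2$.

By Lemma 2.1(b), the cell of a leaf of $F$ lies between its cells in $T'$ and in $T'|\Lambda$. Both equal its cell in $T$.

Now let $Z$ be any other nonempty leaf cell. It is disjoint from the cells of $F$. By Lemma 2.1(c), it either lies in a triangle of $\mathcal S$, and thus in $R_1$, or avoids the closures of all these triangles. In the latter case, suppose that $Z$ meets triangles of both $\mathcal A_1$ and $\mathcal A_2$. Join two such triangles by a segment in $Z$ that avoids all triangle vertices. Along this segment, a triangle of $\mathcal A_1$ is adjacent to one of $\mathcal A_2$, a contradiction. This proves $(\ast\ast)$, and (a) follows.

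Let $A_2$ be the set of solid leaves of $S'$ with cell in $R_2$, and let $A_1=\Lambda'\setminus(F\cup A_2)$. Let $B_i$ be the set of solid leaves of $T'$ with cell in $R_i$, and put
$$T_i=T'|(\Lambda'\cup B_i).$$

**Correctness:** In $T'$, the cells of $B_i$ cover $R_i$. In $T_i$, they can only be larger, but by $(\ast\ast)$ they still lie in $R_i$. Since they are disjoint, they are unchanged. The cell in $T_i$ of a leaf of $A_i$ lies in its cell in $S'$ and thus in $R_i$. Such a leaf is therefore in $B_i$ or is not solid in $T_i$.

Consequently, the cells in $T_i$ of the leaves of $F\cup A_{3-i}$ cover $\Omega\setminus R_i$. Each lies in the corresponding cell of $S'$, and these cells are disjoint and avoid the interior of $R_i$. Hence, these leaves have the same cells in $T_i$ and $S'$. So $(T_i,\Lambda',F\cup A_{3-i})$ is a blueprint, and its free cells are the cells of $B_i$ in $T'$. This gives (b).

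By Step 4, $\ell_1+\ell_2\le\ell+4z\ell/r$. A free cell of $T$ that is unchanged in $T'$ meets no triangle of $\mathcal S$. If it lies in $R_i$, it was therefore assigned to a triangle of $\mathcal A_i$. Thus, $\ell_i\le2\ell/3+5z\ell/r$, which gives (c). ∎

*Proof of Theorem 3.1.* Let $m=s+1$ and
$$\lambda=\lceil\log m\rceil,\qquad r=\lceil144c^2\lambda^3/\varepsilon^2\rceil,\qquad k=c\sqrt{r\lambda},\qquad B=\lfloor(1+\varepsilon/2)m\rfloor.$$
Note that $k/r\le\varepsilon/(12\lambda)$. Lines induce $O(n^2)$ ordered bipartitions of $E$, and we fix one representative cut for each. A tree is *small* if it has at most $2r$ leaves and uses only representative cuts.

**Definition of the DP Table:** We use an entry $Q_j[S,F,b]$ for each $j\in\{0,\dots,3\lambda\}$, each frame $(S,F)$ with $S$ small, and each budget $b\in\{0,\dots,B\}$. A finite entry will be the number of errors of some completion of cost at most $b$.

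**Initialization:** The entry $Q_0[S,F,b]$ is the minimum number of errors of a small completion of $(S,F)$ of cost at most $b$, or $\infty$ if there is none.

**Recurrence:** For $j\ge1$, the entry $Q_j[S,F,b]$ is the minimum of $Q_0[S,F,b]$ and all values
$$Q_{j-1}[S',F\cup A_2,b_1]+Q_{j-1}[S',F\cup A_1,b_2].$$
Here, $S'$ is a small completion of $(S,F)$, the sets $A_1,A_2$ partition its leaves outside $F$, and $b_1+b_2\le b$.

**Location of the Solution:** Let $S_0$ be the tree with one leaf. By Lemma 3.2 and induction, the entry $Q_{3\lambda}[S_0,\emptyset,B]$ yields a tree with that many errors in which at most $B$ leaves receive examples. Removing the other leaves by raising changes the leaf of no example. The resulting size is at most $B-1\le(1+\varepsilon)s$.

**Correctness of the DP:** Let $T^*$ be a tree of size at most $s$ with the minimum number $t^*$ of errors. After a slight shift of its thresholds, none of its lines contains an example. We show that $Q_{3\lambda}[S_0,\emptyset,B]\le t^*$.

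Start with the blueprint $(T^*,\{v\},\emptyset)$ for an arbitrary leaf $v$. Apply Lemma 3.4 recursively to each blueprint with at least $r$ free cells, and call the remaining blueprints *terminal*.

Since $k/r\le1/12$, a blueprint at depth $j$ has at most $(3/4)^jm$ free cells. The depth is therefore at most $3\lambda$. Every frame has at most $1+3\lambda k\le1+r/4\le r$ leaves, so the lemma is applicable throughout. The total number of free cells of the terminal blueprints is at most
$$(1+k/r)^{3\lambda}m\le e^{\varepsilon/4}m\le(1+\varepsilon/2)m.$$
These cells are disjoint, and each lies in a leaf cell of $T^*$.

The construction uses finitely many lines. We translate all of them, together with $\Omega$, by a tiny generic vector. Afterwards, no line contains an example, and each example has kept its leaf in $T^*$. Labeling each terminal free cell with its majority class thus produces at most $t^*$ errors in total.

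Consider a terminal blueprint $(T,\Lambda,F)$, and raise $T$ to the union of $\Lambda$ and its solid leaves. No remaining leaf cell changes, since cells can only grow and already cover $\Omega$. We obtain a completion of the frame with at most $2r$ leaves, whose cost is at most the number of free cells. For a non-terminal blueprint, Lemma 3.4(a) shows that $S'$ is a completion of its frame. The frames of its two children are exactly those in the recurrence.

Finally, replace every cut by its representative. This commutes with raising and changes the route of no example. Give each blueprint as its budget the number of free cells of its terminal descendants. Induction from the terminal blueprints upwards now gives $Q_{3\lambda}[S_0,\emptyset,B]\le t^*$.

**Running Time of the DP:** There are $n^{O(r)}$ small trees, each with $2^{O(r)}$ sets of leaves. Thus, the table can be filled in $n^{O(r)}$ time, and $r=O(\varepsilon^{-2}\log^3(s+1))$. ∎

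## 4 Hardness Results

We now show that approximation is necessary for $d=2$ and that Theorem 3.1 is unlikely to extend to $d=3$. Both results follow from one reduction from Vertex Cover. We write $\operatorname{vc}(G)$ for the size of a smallest vertex cover of $G$.

Let $G$ be a graph on the vertex set $[N]$. We write edges as $e=uv$ with $u<v$. A *realization* of $G$ in $\mathbb R^d$ consists of a rational affine function $g_v$ for each vertex and a rational point $p_e$ for each edge, such that for each edge $e=uv$:

1. $g_u(p_e)=g_v(p_e)=0$, and the gradients of $g_u$ and $g_v$ are linearly independent;
2. $g_x(p_e)>0$ for all $x<v$ with $x\ne u$;
3. the flat $Z_e=\{g_u=g_v=0\}$ contains no point $p_f$ with $f\ne e$.

**Lemma 4.1.** *Let $G$ be a triangle-free graph with $N$ vertices, $M$ edges, and no isolated vertex. Given a realization in $\mathbb R^d$, we can compute in polynomial time red and blue examples in $\mathbb Q^d$ whose smallest error-free tree has size $2N+M+\operatorname{vc}(G)$. Each error-free tree of size $2N+M+\kappa$ yields a vertex cover of size at most $\kappa$.*

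*Proof.* **Outline:** The intended tree is a path with $2N+M$ mandatory cuts and one optional cut per vertex. Each mandatory leaf contains a *witness*. Each *edge example* must be caught by the optional cut of one of its endpoints. To keep two examples of the same class apart, we put a *guard* of the other class on the segment between them, in the spirit of the coloring reduction of Grigni et al. (2000).

**Construction:** Let $H_v=\{g_v=0\}$ and $C_v=\{g_1>0,\dots,g_v>0\}$, with $C_0=\mathbb R^d$. Each $H_v$ meets $C_{v-1}$. Indeed, if $v$ is the smaller endpoint of an edge $e$, then $p_e$ lies in both sets. Otherwise, take an edge $e=uv$ and move $p_e$ slightly within $H_v$ so that $g_u$ becomes positive. In particular, the hyperplanes $H_v$ are distinct.

*Vertex witnesses:* For each $v\in[N]$, add a red example $a_v\in C_{v-1}$ with $g_v(a_v)<0$. Also add a red example $a_{N+1}\in C_N$. We choose these on no hyperplane $H_x$. For each $v\in[N]$, add a blue example $b_v\in H_v\cap C_{v-1}$ that lies on no other hyperplane $H_x$.

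*Edge witnesses:* By Condition 3, for any two edges $e\neq f$, the segment $p_ep_f$ contains a point $y_{ef}$ that lies on no flat $Z_h$. For $e=uv$, define the closed *wedge*
$$W_e=\{g_u\ge0,\ g_v\ge0,\ g_u+g_v\le\tau\}.$$
We choose $\tau>0$ so small that no wedge contains a vertex witness or a point $y_{ef}$, and $p_f\notin W_e$ for all $f\ne e$.

For each $e=uv$, add a blue example $b_e\in C_v$ that satisfies $g_u+g_v<\tau$ and lies on no hyperplane $H_x$. We choose these examples so close to the points $p_e$ that each segment $b_eb_f$ still contains a point outside all wedges.

*Guards between witnesses:* For $u<v$, the segment $a_ua_v$ crosses $H_u$ inside $C_{u-1}$. We add a blue guard at the crossing.

Call a point *plain* if it lies on no hyperplane $H_x$ and in no wedge. The segment between two blue witnesses lies in no hyperplane $H_x$ and contains a point outside all wedges. Hence, its relative interior contains a plain point, at which we add a red guard.

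*Edge examples:* For $e=uv$, fix a vector $d_e$ along which both $g_u$ and $g_v$ increase by $1$. Add the red example $q_e=p_e+\eta d_e$. We choose $\eta\in(0,\tau/2)$ so small that

- all nonzero values of the functions $g_x$ on the earlier examples exceed $2\eta$ in absolute value,
- $g_x(q_e)>2\eta$ for all $e=uv$ and $x<v$ with $x\ne u$, and
- $q_e\notin W_f$ for all $f\ne e$.

*Guards for edge examples:* Let $e=uv$. Let $y$ be a red witness, or an edge example $q_f$ such that $f$ is disjoint from $e$ and has an endpoint larger than $v$. Then $g_u(y)\ne\eta$ and $g_v(y)\ne\eta$. We add a blue guard in the relative interior of the segment $q_ey$. We choose it so close to $q_e$ that it satisfies $g_u>0$, $g_v>0$, $g_u+g_v<\tau$, and $g_x>2\eta$ for all $x<v$ with $x\ne u$.

At this guard, both $g_u$ and $g_v$ differ from $\eta$. We choose $\eta'\in(0,\eta)$ smaller than the absolute values of all these differences.

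The construction has a constant number of rounds. Each round picks rational points or numbers subject to polynomially many linear conditions. Hence, it takes polynomial time.

**Correctness:** $(\Rightarrow)$ Let $X$ be a vertex cover. We build a tree whose cuts form a path. A point leaves the path at the first test that it satisfies. For $v=1,\dots,N$, the tests and their leaves are, in this order:

- (T1) $g_v<-\eta$, with a red leaf;
- (T2) $g_v<\eta-\eta'$, with a blue leaf;
- (T3) only if $v\in X$: $g_v<\eta+\eta'$, with a red leaf;
- (T4) for each edge $uv$ with $u<v$: $g_u+g_v<\tau$, with a blue leaf.

The last leaf is red. The size is $2N+M+|X|$. Note that a point that leaves at (T4) for an edge $e$ lies in $W_e$. We check each type of example.

- Red witnesses and red guards are plain. They cannot leave at (T2), which would require $|g_v|\le\eta$, or at (T4). So they are classified as red.
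- A blue witness or a guard between witnesses that lies in $H_v\cap C_{v-1}$ satisfies (T2) for $v$ and no earlier red test.
- A witness $b_e$ satisfies (T4) for $e$ and no earlier red test.
- A guard near $q_e$, with $e=uv$, satisfies (T4) for $e$. The only earlier red tests that it can satisfy are (T3) for $u$ and $v$. By the choice of $\eta'$, it then also satisfies the preceding test (T2). So it is classified as blue.
- The example $q_e$, with $e=uv$, has $g_u=g_v=\eta$. Before (T4) for $e$, it can leave only at (T3) for $u$ or $v$. One of these tests is present, so it is classified as red.

$(\Leftarrow)$ Consider any error-free tree of size $2N+M+\kappa$. The set of points that reach a leaf is convex, so two examples with a guard between them reach different leaves. Thus, the $2N+M+1$ witnesses occupy distinct leaves, and none of these leaves contains an edge example.

The edge examples therefore occupy at most $\kappa$ leaves. Edges whose examples share a leaf intersect pairwise. Since $G$ is triangle-free, they have a common endpoint. One such endpoint per leaf gives a vertex cover of size at most $\kappa$. ∎

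It remains to find realizations. In the plane, we use tangents of parallel parabolas.

**Theorem 4.2.** *ODT is NP-complete, even if $d=2$, $t=0$, and there are two classes.*

*Proof.* Membership in NP holds because $n-1$ representative cuts of polynomial encoding length suffice. For hardness, we reduce from Vertex Cover on planar graphs of maximum degree three, which is NP-hard (Garey & Johnson, 1977).

**Construction of the graph:** Let $G_0$ be such a graph without isolated vertices. In polynomial time, we can embed a subdivision of $G_0$ as a subgraph of a square grid of polynomial size (Valiant, 1981; Tamassia & Tollis, 1989). Whenever the path representing an edge of $G_0$ has an odd number of inner vertices, we subdivide one of its grid edges once more. The resulting graph $G$ is triangle-free.

Subdividing an edge twice increases the vertex cover number by exactly one. Hence, $\operatorname{vc}(G)=\operatorname{vc}(G_0)+(|V(G)|-|V(G_0)|)/2$. By Lemma 4.1, it suffices to realize $G$ in the plane.

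**Grid vertices:** Give the grid vertex $(a,b)$ the *column* $i=a-b$ and the *row* $j=a+b$. Order the grid vertices by row, breaking ties arbitrarily. The vertex in column $i$ and row $j$ receives the affine function
$$g(\xi,\zeta)=\zeta-2i\xi+i^2-j/2=(\zeta-\xi^2)+(\xi-i)^2-j/2.$$

A grid edge $e=uv$ joins a vertex $u$ in column $i$ and row $j$ to a vertex $v$ in column $i\pm1$ and row $j+1$. Their lines cross at the point $p_e$ given by $\xi=i\pm1/4$ and $\zeta-\xi^2=j/2-1/16$.

Let $x\notin\{u,v\}$ be a grid vertex in row at most $j+1$. If $x$ shares a column with $u$ or $v$, then by parity its row is at least two smaller than the row of that vertex. Thus, $g_x(p_e)\ge1$. Otherwise, its column has distance at least $5/4$ from $\xi$, and
$$g_x(p_e)\ge\frac j2-\frac1{16}+\frac{25}{16}-\frac{j+1}2=1.$$

**Additional vertices:** If $w$ subdivides the grid edge $e=uv$, we place $w$ after $v$ and before the next grid vertex. We set $g_w=g_u+g_v-\gamma$, using the same small $\gamma>0$ for all such vertices. Then $p_{uw}$ is given by $g_u=0$ and $g_v=\gamma$, and $p_{vw}$ is given by $g_u=\gamma$ and $g_v=0$. Both points tend to $p_e$ as $\gamma\to0$.

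**Correctness:** Condition 1 is clear. For Condition 2, consider a grid edge $e=uv$ or one of its two halves. The required inequalities for $u$ and $v$ hold by definition. All other earlier grid vertices have value at least $1$ at $p_e$. Any other earlier additional vertex subdivides a grid edge $u'v'\ne e$ with $v'\le v$, so $g_{u'}(p_e)+g_{v'}(p_e)\ge1$. Hence, Condition 2 holds for a sufficiently small $\gamma$ of polynomial encoding length.

By Conditions 1 and 2, distinct edges of $G$ have distinct points. In the plane, $Z_e=\{p_e\}$, so Condition 3 follows. ∎

The optimal trees in Lemma 4.1 are paths. Thus, Theorem 4.2 also holds for decision lists with halfplane tests. With a third feature, every graph can be realized.

**Theorem 4.3.** *There is a constant $\varepsilon>0$ such that, for every fixed $d\ge3$, approximating ODT within a factor of $1+\varepsilon$ is NP-hard, even if $t=0$ and there are two classes.*

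*Proof.* It suffices to treat $d=3$, since we can add constant features. Identify $(\alpha,\beta,\gamma)\in\mathbb R^3$ with the polynomial $p(x)=-x^3+\alpha x^2+\beta x+\gamma$, and let $g_v(p)=p(v)$. For an edge $e=uv$, let
$$p_e(x)=(x-u)^2(v-x).$$
This polynomial vanishes only at $u$ and $v$ and is positive at all other $x<v$. The gradients $(v^2,v,1)$ are pairwise linearly independent. So this is a realization of any graph on $[N]$.

Vertex Cover on cubic graphs is NP-hard to approximate within some constant factor larger than one (Alimonti & Kann, 2000). Let $G_0$ be cubic with $M_0$ edges, and obtain the triangle-free graph $G$ by subdividing each edge twice. Then $N=8M_0/3$, $M=3M_0$, and $\operatorname{vc}(G)=\operatorname{vc}(G_0)+M_0$. Moreover, each vertex cover of $G$ yields one of $G_0$ with at least $M_0$ fewer vertices.

Since $M_0\le3\operatorname{vc}(G_0)$, the optimum in Lemma 4.1 is
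$$28M_0/3+\operatorname{vc}(G_0)\le29\operatorname{vc}(G_0).$$
A $(1+\varepsilon)$-approximate tree thus yields a $(1+29\varepsilon)$-approximate vertex cover of $G_0$. ∎

Consequently, Theorem 3.1 does not extend to three features unless all problems in NP can be solved in quasi-polynomial time.

## 5 Outlook

We showed that computing smallest oblique decision trees becomes NP-hard at two features and APX-hard at three, and that two features allow an approximation scheme. The scheme takes quasi-polynomial time and is not meant to be practical. Whether there is a polynomial-time approximation scheme, or even a polynomial-time constant-factor approximation, remains open. For $d=3$, we do not know whether any constant factor is achievable.

Lemma 3.2 uses no geometry and holds for arbitrary tests. It would be interesting to find other families of cuts with an analogue of Lemma 3.4. The lemma may also be useful for heuristics, since it allows different regions of a given tree to be re-optimized independently even when they do not correspond to subtrees.

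## References

Adamaszek, A., Har-Peled, S., and Wiese, A. Approximation schemes for independent set and sparse subsets of polygons. *J. ACM*, 2019.

Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 2000.

Arkin, E. M., Garijo, D., Márquez, A., Mitchell, J. S. B., and Seara, C. Separability of point sets by $k$-level linear classification trees. *Int. J. Comput. Geom. Appl.*, 2012.

Bandyapadhyay, S., Bhowmick, S., and Varadarajan, K. Approximation schemes for partitioning: Convex decomposition and surface approximation. In *SODA*, 2015.

Breiman, L., Friedman, J. H., Olshen, R. A., and Stone, C. J. *Classification and Regression Trees*. Wadsworth, 1984.

Das, G. and Goodrich, M. T. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. *Comput. Geom.*, 1997.

de Berg, M. and Khosravi, A. Optimal binary space partitions for segments in the plane. *Int. J. Comput. Geom. Appl.*, 2012.

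Garey, M. R. and Johnson, D. S. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.*, 1977.

Goodrich, M. T., Mirelli, V., Orletsky, M., and Salowe, J. Decision tree construction in fixed dimensions: Being global is hard but local greed is good. Technical report, Johns Hopkins University, 1995.

Grigni, M., Mirelli, V., and Papadimitriou, C. H. On the difficulty of designing good classifiers. *SIAM J. Comput.*, 2000.

Harviainen, J., Sommer, F., Sorge, M., and Szeider, S. Optimal decision tree pruning revisited: Algorithms and complexity. In *ICML*, 2025. arXiv:2503.03576.

Haussler, D. and Welzl, E. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Kobourov, S. G., Löffler, M., Montecchiani, F., Pilipczuk, M., Rutter, I., Seidel, R., Sorge, M., and Wulms, J. The influence of dimensions on the complexity of computing decision trees. In *AAAI*, 2023. arXiv:2205.07756.

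Lipton, R. J. and Tarjan, R. E. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.

Murthy, S. K., Kasif, S., and Salzberg, S. A system for induction of oblique decision trees. *J. Artif. Intell. Res.*, 1994.

Tamassia, R. and Tollis, I. G. Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.*, 1989.

Tóth, C. D. A note on binary plane partitions. *Discrete Comput. Geom.*, 2003.

Tóth, C. D. Binary plane partitions for disjoint line segments. *Discrete Comput. Geom.*, 2011.

Valiant, L. G. Universality considerations in VLSI circuits. *IEEE Trans. Comput.*, 1981.
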